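# A Sharp Stability Threshold for the Adaptive Sampling Augmented Lagrangian Method with Decreasing Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive sampling augmented Lagrangian (ASAL) method is analyzed under a condition on exact variances and gradients. It is implemented with sample estimates of these quantities, and the implementation may lower the sample size. We determine when this is safe. For strongly convex problems with affine constraints and small step sizes, the parameter $\theta$ of the sampling test has a sharp threshold $\theta_*>1$. The threshold is the root of a first-moment equation that involves only the noise covariance at the solution and the parameter that triggers decreases. Below it, the method converges with probability tending to one as the minimal sample size grows. Under a uniform version of this condition, it converges almost surely with the optimal sample complexity $\mathcal O(\epsilon^{-1})$. Above it, for nonsingular noise in dimension $n\ge3$, the iterates converge to the solution with probability zero. With Gaussian noise, the method then needs $\Omega(\epsilon^{-(n-2)/2})$ iterations to visit an $\epsilon$-accurate point.

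## 1. Introduction

Let $f(x)=\mathbb E_\zeta[F(x,\zeta)]$ be smooth and strongly convex, and consider the problem
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x):=Ax-b=0. \tag{1.1}
$$
The ASAL method of Bollapragada, Karamanli, Keith, Lazarov, Petrides and Wang [1] takes stochastic gradient steps on the augmented Lagrangian and updates the multiplier whenever a tolerance test is met. Its sample sizes are governed by the *norm test*: the variance of the gradient estimate should not exceed $\theta^2$ times the squared norm of the gradient. If this inequality holds exactly, then small steps give descent in expectation for every $\theta>0$.

The implemented method [1, Section 5] estimates both sides of the inequality from the current sample and uses their ratio $\nu$ to rescale the next sample size. The size increases when $\nu>1$. Unlike in the customary rule, it also decreases when $\nu$ is below a parameter $\nu_l$. No decreases occurred in the tuned experiments of [1], and the option appeared to be inconsequential.

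We ask whether this option can destroy convergence. The concern is a feedback loop: a large sampling error makes the gradient look large, which shrinks the next sample and enlarges the next error.

### 1.1. Contributions

Let $\Gamma$ be the covariance of the gradient noise, normalized to have trace one, and let $Z_\Gamma\sim N(0,\Gamma)$. Define
$$
\phi(r)=\begin{cases}1,&1\le r\le \nu_l^{-1/2},\\ r,&\text{otherwise},\end{cases}
\qquad M_p(\theta,\Gamma)=\mathbb E\big[\phi(\theta\|Z_\Gamma\|)^p\big]. \tag{1.2}
$$
We show that, for small step sizes, the behavior of the implemented method changes at the root $\theta_*(\Gamma)$ of
$$
M_1(\theta_*,\Gamma)=1. \tag{1.3}
$$
For $\nu_l=1$ this is $\theta_*=1/\mathbb E\|Z_\Gamma\|$. The threshold does not depend on the curvature of $f$, the penalty parameter, or the shape of the noise distribution.

Theorem 4.5 and Corollary 4.6 prove convergence below the threshold. They cover both practical tests of [1], including the possibility that the tolerance test is passed by chance. Theorem 4.9 proves failure above the threshold. It applies to every problem in its class, rather than to a constructed worst case.

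**Table 1.** Results for strongly convex objectives with affine constraints. Here $\epsilon$ bounds the squared optimality error. Theorem 4.5 measures the error in $L^p$ for some $p\in(1,2]$, with $p=2$ if $\theta<1$.

| Result | Sample sizes come from | Range | Cost |
|---|---|---|---|
| [10] | a fixed schedule | – | $\mathcal O(\epsilon^{-1})$ samples |
| [1, Section 4.4] | exact quantities | $\theta<1/2$ | $\mathcal O(\epsilon^{-1}\log(1/\epsilon))$ samples |
| Theorem 4.5 | the current sample | $\theta<\theta_*$, uniformly in $x$ | $\mathcal O(\epsilon^{-1})$ samples, $\mathcal O(\log(1/\epsilon))$ steps |
| Theorem 4.9 | the current sample | $\theta>\theta_*$ | no convergence; $\Omega(\epsilon^{-(n-2)/2})$ steps for Gaussian noise |

### 1.2. Literature Review

The stochastic norm test and its sample version are due to Byrd et al. [2]. The test was developed further in [3] and extended to projected and proximal methods in [4, 5]. Bollapragada and Gupta [6] obtain optimal sample complexities for proximal methods, and Lau et al. [7] treat AdaGrad. These analyses assume conditions on population quantities, under which the feedback described above is absent. Other implementable rules include the fully sequential sampling of Hashemi et al. [8] and the self-piloted sample sizes of [9]. Xie and Shanbhag [10] reach $\mathcal O(\epsilon^{-1})$ for a stochastic ADMM with a predetermined schedule. We know of no earlier analysis of the decrease rule of [1].

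The feedback turns the gradient error into a process resembling Engle's ARCH model [11], whose power-law tails are explained by Kesten's theorem [12]. Kesten's mechanism has been used to explain heavy tails in stochastic gradient descent [13, 14]. There the tails are caused by random curvature and become lighter as the step size decreases. Here they are caused by the sampling rule, and small steps do not remove them.

Our proofs use two established techniques: moments of order $p<2$, as in work on noise with infinite variance [15], and superharmonic Lyapunov functions, as in transience proofs for random walks [16].

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$, and $\mathbb E[Y;B]=\mathbb E[Y\mathbf 1_B]$. A superscript $+$ denotes the value after one step. The symbols $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on the history before that step. The constant $C$ may change from line to line.

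### 1.4. Organization

Section 2 collects assumptions and standard facts. Section 3 states the algorithm and describes the threshold. Section 4 proves the results on both sides of the threshold, and Section 5 discusses their scope.

## 2. Preliminaries and Assumptions

### 2.1. Assumptions

**Assumption 2.1.** The function $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz, and $A$ has full row rank.

Let $\xi(x,\zeta)=\nabla F(x,\zeta)-\nabla f(x)$, $\sigma(x)=\|\xi(x,\cdot)\|_{L^2}$, and $\Gamma(x)=\operatorname{Cov}(\xi(x,\cdot))/\sigma(x)^2$.

**Assumption 2.2.** The noise has mean zero, and there are constants $\bar\sigma,\kappa,L_\xi$ such that, for all $x,x'$,
$$
0<\sigma(x)\le\bar\sigma,\qquad \mathbb E\|\xi(x,\zeta)\|^4\le\kappa\sigma(x)^4,\qquad \|\xi(x,\cdot)-\xi(x',\cdot)\|_{L^2}\le L_\xi\|x-x'\|.
$$

Both assumptions hold throughout the paper. The second implies that $\sigma$ is $L_\xi$-Lipschitz and that $\Gamma$ is continuous. Its fourth-moment bound is automatic for finite sums.

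### 2.2. The Deterministic Method

Let $(x^*,\lambda^*)$ be the primal-dual solution of (1.1). Fix $\alpha>0$ and put
$$
\mathcal L(x,\lambda)=f(x)-\langle\lambda,c(x)\rangle+\tfrac\alpha2\|c(x)\|^2,\qquad x(\lambda)=\arg\min_x\mathcal L(x,\lambda).
$$
The function $\mathcal L(\cdot,\lambda)$ is $\mu$-strongly convex, and its gradient has Lipschitz constant $L_\alpha=L+\alpha\|A\|^2$.

The exact multiplier update is a proximal step on the negative dual function [17], which is strongly convex with modulus $\lambda_{\min}(AA^T)/L$. Hence, with $\rho=(1+\alpha\lambda_{\min}(AA^T)/L)^{-1}<1$,
$$
\|\lambda-\alpha c(x(\lambda))-\lambda^*\|\le\rho\|\lambda-\lambda^*\|,\qquad \|x(\lambda)-x(\lambda')\|\le\tfrac{\|A\|}{\mu}\|\lambda-\lambda'\|, \tag{2.1}
$$
where the second inequality follows from strong convexity of $\mathcal L(\cdot,\lambda)$.

We measure accuracy by the sum of the feasibility and stationarity errors, $\operatorname{err}(x,\lambda)=\|c(x)\|+\|\nabla f(x)-A^T\lambda\|$. It satisfies
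$$
\operatorname{err}\le C(\|x-x^*\|+\|\lambda-\lambda^*\|),\qquad \|x-x^*\|+\|\nabla_x\mathcal L(x,\lambda)\|\le C\operatorname{err}. \tag{2.2}
$$
Only the bound on $\|x-x^*\|$ needs comment. The projection $\bar x$ of $x$ onto $\{c=0\}$ satisfies $\|x-\bar x\|\le C\|c(x)\|$, and strong convexity on $\{c=0\}$ gives $\mu\|\bar x-x^*\|\le\|\nabla f(\bar x)-A^T\lambda\|$.

### 2.3. Sampling Estimates

Given $s\ge2$ independent samples, let $\nabla F_S(x)$ be the mean of the vectors $\nabla F(x,\zeta_i)$, and define
$$
g=\nabla F_S(x)-A^T\lambda+\alpha A^Tc(x),\qquad \hat\sigma^2=\frac1{s-1}\sum_{i=1}^s\|\nabla F(x,\zeta_i)-\nabla F_S(x)\|^2 .
$$
We always write
$$
g=h+uZ,\qquad h=\nabla_x\mathcal L(x,\lambda),\qquad u=\sigma(x)/\sqrt s .
$$
Thus $u$ is the noise level, and $Z$ has mean zero and covariance $\Gamma(x)$. In particular, $\mathbb E\|Z\|^2=1$.

**Lemma 2.3.**

1. $\mathbb E\|Z\|^4\le\kappa+3$ and $\mathbb E\hat\sigma^4\le(1+4\kappa)\bar\sigma^4$.
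2. $\mathbb P(|\hat\sigma/\sigma(x)-1|>\gamma)\le8\kappa/(\gamma^2s)$ for every $\gamma>0$.
3. If $s_j\to\infty$ and $\Gamma(x_j)\to\Gamma$, then the corresponding $Z_j$ converge in law to $Z_\Gamma$.

*Proof.* The bound on $Z$ follows by expanding the fourth power. The unbiased estimator $\hat\sigma^2$ is a U-statistic with kernel $\frac12\|\xi_1-\xi_2\|^2$, whose second moment is at most $4\kappa\sigma^4$. The variance of a U-statistic of order two is at most $2/s$ times that of its kernel [18]. Thus $\operatorname{Var}\hat\sigma^2\le8\kappa\sigma^4/s$, which gives the rest of part 1 and, by Chebyshev's inequality, part 2. Part 3 is Lyapunov's central limit theorem. ∎

We also use two classical results. *Anderson's inequality* [19] states that $\mathbb P(\|Z_\Gamma+v\|\le r)\le\mathbb P(\|Z_\Gamma\|\le r)$ for all $v$ and $r$. The *Berry–Esseen theorem* [20] concerns centered i.i.d. vectors $Y_i\in\mathbb R^n$ with identity covariance. It states that the law of $s^{-1/2}\sum_{i\le s}Y_i$ differs from $N(0,I)$ on every convex set by at most $C_n\mathbb E\|Y_1\|^3/\sqrt s$.

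## 3. Algorithmic Framework

### 3.1. The Implemented Method

**Algorithm 3.1 (ASAL).** Choose $\eta,\theta>0$, $\nu_l\in[0,1]$, integers $s_0\ge s_{\min}\ge2$, and tolerances $\tau_k>0$. Starting from $(x,\lambda,s,k)=(x_0,\lambda_0,s_0,0)$, repeat the following step.

1. Draw $s$ new samples, compute $g$ and $\hat\sigma^2$, and set $x^+=x-\eta g$.
2. Compute $\nu=\hat\sigma^2\big/\big(\theta^2s\max\{\|g\|^2,\tau_k\}\big)$.
3. If $\nu_l\le\nu\le1$, set $s^+=s$. Otherwise set $s^+=\max\{s_{\min},\lceil\nu s\rceil\}$.
4. If $\|g\|^2\le\tau_k$, set $\lambda^+=\lambda-\alpha c(x^+)$ and $k^+=k+1$. Otherwise keep $\lambda$ and $k$.

We call the event $\{\|g\|^2\le\tau_k\}$ an *exit*. The steps with a common value of $k$ form an *inner loop*.

**Remark 3.1.** This is the algorithm of [1, Section 5] with $\mathcal X=\mathbb R^n$ and with the choices $\tilde\theta_e=0$ and $s_l=s_{\min}$ reported in its experiments. We have added one safeguard, the maximum with $\tau_k$ in line 2. It acts only at an exit, where it prevents division by an arbitrarily small number. The choice $\nu_l=0$ forbids decreases.

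The function $\phi$ in (1.2) describes how line 3 rescales the noise level. It is nondecreasing, has at most one discontinuity, and satisfies $\sqrt{\nu_l}\,r\le\phi(r)\le r$. Checking both cases of line 3 gives
$$
\frac{s}{\phi(r)^2}\le s^+\le\frac{s}{\phi(r)^2}+s_{\min},\qquad r:=\nu^{-1/2}=\frac{\sigma(x)}{\hat\sigma}\cdot\frac{\theta\max\{\|g\|,\sqrt{\tau_k}\}}{u}. \tag{3.1}
$$

### 3.2. The Threshold

**Proposition 3.2.** Let $\Gamma$ range over positive semidefinite matrices of trace one.

1. For $p>0$, the function $M_p(\theta,\Gamma)$ is continuous in $(p,\theta,\Gamma)$ and strictly increasing in $\theta$.
2. If $\nu_l=0$, then $M_p<1$ for all $\theta$, and we set $\theta_*=\infty$.
3. If $\nu_l>0$, then (1.3) has a unique root, and $1<\theta_*(\Gamma)\le\sqrt{\pi/(2\nu_l)}$. The infimum of $\theta_*$ over all dimensions and all $\Gamma\succ0$ equals $1$.

*Proof.* The law of $\|Z_\Gamma\|$ has no atoms and charges every interval $(0,r)$. Together with dominated convergence, this gives parts 1 and 2.

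For part 3, write $\|Z_\Gamma\|^2=\sum_i\gamma_iG_i^2$, with $\sum_i\gamma_i=1$ and independent standard normal $G_i$. Concavity of the square root gives $\sqrt{2/\pi}\le\mathbb E\|Z_\Gamma\|<1$. Hence $\theta\sqrt{2\nu_l/\pi}\le M_1<\theta$, which proves existence and the bounds.

Finally, given $\theta>1$, choose $\gamma\in(0,1)$ with $\theta^2(1-\gamma)>1$. Let $\Gamma$ have one eigenvalue $\gamma$ and $n-1$ eigenvalues $(1-\gamma)/(n-1)$. As $n\to\infty$, $M_1$ tends to $\mathbb E\,\phi\big(\theta(1-\gamma+\gamma G_1^2)^{1/2}\big)$. The integrand is at least one and is unbounded, so $\theta>\theta_*$ for large $n$. ∎

**Remark 3.3.** The following heuristic, which the proofs do not use, explains the first moment. For $\nu_l=1$ and frozen $h$, the sampled gradients approximately obey the ARCH recursion $g^+=h+\theta\|g\|Z$. The tail index $p$ of this recursion solves $M_p=1$. During $1/\eta$ steps the drift moves the iterate by about $\|h\|$. If $p<2$, the noise moves it by about $\eta^{1-1/p}\|h\|$. As $\eta\to0$, the noise therefore dominates when $p<1$.

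For example, let $\Gamma=I/3$ in $\mathbb R^3$ and $\nu_l=1$. The recursion has a stationary law with finite variance for $\theta<1$, and it retains a stationary law up to $\theta\approx1.20$. The threshold of the algorithm is neither of these values: it is $\sqrt{3\pi/8}\approx1.085$.

## 4. Theory

In Sections 4.1 and 4.2, except in Corollary 4.6, we assume that
$$
\sup_xM_p(\theta,\Gamma(x))<1\quad\text{for some }p\in(1,2]. \tag{4.1}
$$
By Proposition 3.2 and compactness, this holds whenever $\theta<\inf_x\theta_*(\Gamma(x))$. It holds with $p=2$ if $\theta<1$ or $\nu_l=0$.

### 4.1. The Inner Loop

Fix a multiplier $\lambda$ and a tolerance $\tau$, and let $\eta\le1/L_\alpha$. The constants in this subsection do not depend on the state, on $\tau$, or on $s_{\min}$. We first remove the sample variance from the update.

**Lemma 4.1.** Let $\gamma\in(0,\frac12]$ and $s_{\min}\ge\max\{8\kappa\gamma^{-4},(L_\xi/(\gamma L_\alpha))^2\}$. Then
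$$
u^+\le u\,\phi\Big(\frac{\theta\max\{\|g\|,\sqrt\tau\}}{(1-\gamma)u}\Big)+\gamma\|g\|+uY,\qquad\text{where } Y\ge0,\quad\mathbb E_tY^2\le\gamma^2 .
$$

*Proof.* Since $\sigma(x^+)\le\sigma(x)+L_\xi\eta\|g\|$, we have $u^+\le u\sqrt{s/s^+}+\gamma\|g\|$. On the event $\{\hat\sigma\ge(1-\gamma)\sigma(x)\}$, apply (3.1) and put $Y=0$. On its complement, put $Y=\sqrt{s/s_{\min}}\ge\sqrt{s/s^+}$. Lemma 2.3 gives $\mathbb E_tY^2\le8\kappa/(\gamma^2s_{\min})\le\gamma^2$. ∎

**Lemma 4.2.** There are $M<1$ and $C_1$, independent of $\eta$, such that for all sufficiently large $s_{\min}$,
$$
\mathbb E_t[(u^+)^p;\text{ no exit}]\le Mu^p+C_1\|h\|^p .
$$

*Proof.* Choose $M$ strictly between the supremum in (4.1) and $1$. We claim that some $\gamma\in(0,\frac12]$ satisfies
$$
\Big\|\phi\Big(\frac{\theta(\|Z\|+\gamma)}{1-\gamma}\Big)\Big\|_{L^p}+3\gamma\le M^{1/p}\quad\text{for all }x\text{ and all }s\ge1/\gamma. \tag{4.2}
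$$
Otherwise (4.2) fails along a sequence with $\gamma_j\to0$, $s_j\to\infty$ and $\Gamma(x_j)\to\Gamma$. Lemma 2.3 gives convergence in law and uniform integrability, so $M_p(\theta,\Gamma)\ge M$. By continuity of $M_p$, this contradicts the choice of $M$.

Apply Lemma 4.1 with this $\gamma$. When there is no exit, the maximum in that lemma equals $\|g\|\le u\|Z\|+\|h\|$. If $\|h\|\le\gamma u$, Minkowski's inequality and (4.2) bound the conditional $L^p$ norm of $u^+\mathbf 1_{\text{no exit}}$ by $M^{1/p}u$. If $\|h\|>\gamma u$, the inequality $\phi(r)\le r$ bounds it by $(2\theta+2)(1+1/\gamma)\|h\|$. ∎

Number the steps of the inner loop $t=0,\dots,T$, where $T$ is the exit step. Put $e_t=x_t-x(\lambda)$ and $\mathcal E_t=\|e_t\|+u_t$ for $t\le T+1$.

**Lemma 4.3.** There is $\eta_0\in(0,1/L_\alpha]$ such that, for $\eta\le\eta_0$ and all sufficiently large $s_{\min}$,
$$
\mathbb E[\mathcal E_t^p;T\ge t]\le C(1-\eta\mu/2)^t\mathcal E_0^p,\qquad \mathbb E(T+1)^2\le1+C\mathcal E_0^p\tau^{-p/2},
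$$
where $C$ may depend on $\eta$.

*Proof.* We have $\|e-\eta h\|\le(1-\eta\mu)\|e\|$. Therefore
$$
\mathbb E_t\|e^+\|^p\le\big((1-\eta\mu)^2\|e\|^2+\eta^2u^2\big)^{p/2}\le(1-\eta\mu)\|e\|^p+\eta^pu^p,
$$
where the first inequality is Jensen's and the second uses $p\le2$.

Let $B=2/(1-M)$ and $V=\|e\|^p+B\eta^pu^p$. Lemma 4.2 and $\|h\|\le L_\alpha\|e\|$ give
$$
\mathbb E_t[V^+;\text{ no exit}]\le(1-\eta\mu+BC_1L_\alpha^p\eta^p)\|e\|^p+\tfrac{1+M}{2}B\eta^pu^p .
$$
Because $p>1$, the right-hand side is at most $(1-\eta\mu/2)V$ for small $\eta$. Since $V$ is comparable to $\mathcal E^p$, iteration proves the first bound.

Markov's inequality now gives
$$
\mathbb P(T>t)\le\tau^{-p/2}\,\mathbb E[\|g_t\|^p;T\ge t]\le C(1-\eta\mu/2)^t\mathcal E_0^p\tau^{-p/2}.
$$
Summing with weights $2t+3$ proves the second bound. ∎

An exit can occur because the noise happens to cancel the gradient. The next lemma controls the resulting error.

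**Lemma 4.4.** Let $\eta\le\eta_0$ and $\varepsilon>0$. For all sufficiently large $s_{\min}$,
$$
\|\mathcal E_{T+1}\|_{L^p}\le\varepsilon\mathcal E_0+C_\varepsilon\sqrt\tau .
$$

*Proof.* Fix $\gamma\in(0,\frac12]$. We claim that there is $K$ such that $\mathbb P_t(\text{exit})\le\gamma$ whenever $s\ge K$ and $\|h\|\ge K\sqrt\tau$.

If not, there are states with $s_j\ge j$ for which $v_j=-h_j/u_j$ satisfies $\mathbb P(\|Z_j-v_j\|\le\|v_j\|/j)>\gamma$. Chebyshev's inequality shows that the $v_j$ are bounded. Along a subsequence, $v_j\to v$ and $Z_j$ converges in law to some $Z_\Gamma$. Then $\mathbb P(Z_\Gamma=v)\ge\gamma$, which is impossible because $\operatorname{tr}\Gamma=1$.

Since $\mu\|e\|\le\|h\|$, the claim implies
$$
\|e\|^p\,\mathbb P_t(\text{exit})\le\gamma\|e\|^p+(K\sqrt\tau/\mu)^p\,\mathbb P_t(\text{exit}).
$$
At an exit, Lemma 4.1 gives $\mathcal E^+\le\|e\|+uY+(\eta+2\theta+1)\sqrt\tau$. Consequently,
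$$
\mathbb E_t[(\mathcal E^+)^p;\text{ exit}]\le3\gamma\mathcal E^p+C_\gamma\tau^{p/2}\,\mathbb P_t(\text{exit}).
$$
Summing over the loop and using Lemma 4.3 gives $\mathbb E\mathcal E_{T+1}^p\le C\gamma\mathcal E_0^p+C_\gamma\tau^{p/2}$, with $C$ independent of $\gamma$. Choose $\gamma$ so that $C\gamma\le\varepsilon^p$. ∎

### 4.2. Convergence and Sample Complexity: $\theta<\theta_*$

Let $\lambda_k$ be the multiplier in loop $k$, and let $x_{k,t}$, $\mathcal E_{k,t}$ and $T_k$ be the quantities of that loop.

**Theorem 4.5.** Suppose that (4.1) holds. Let $\eta\le\eta_0$ and $\tau_k=\tau_0\omega^{2k}$ with $\rho<\omega<1$. There is $s_*$ such that, for $s_{\min}\ge s_*$ and every starting point, the iterates of Algorithm 3.1 converge almost surely to $(x^*,\lambda^*)$, and
$$
\|\operatorname{err}(x_{k,0},\lambda_k)\|_{L^p}^2\le C\tau_k .
$$
This bound falls below $\epsilon$ after an expected $\mathcal O(\log(1/\epsilon))$ steps and an expected $\mathcal O(\epsilon^{-1})$ stochastic gradient evaluations.

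*Proof.* Put $d_k=\|\lambda_k-\lambda^*\|_{L^p}$, $v_k=\|\mathcal E_{k,0}\|_{L^p}$ and $w_k=\|\mathcal E_{k,T_k+1}\|_{L^p}$. By (2.1) and Lemma 4.4,
$$
d_{k+1}\le\rho d_k+C_0w_k,\qquad v_{k+1}\le C_0(d_k+w_k),\qquad w_k\le\varepsilon v_k+C_\varepsilon\sqrt{\tau_k},
$$
where $C_0$ does not depend on $\varepsilon$. Choose $\rho'\in(\rho,\omega)$ and set $\varsigma=(\rho'-\rho)/C_0$. Then choose $\varepsilon$ with $C_0(1+\varsigma)\varepsilon\le\rho'\varsigma$; this fixes $s_*$. We obtain
$$
d_{k+1}+\varsigma v_{k+1}\le\rho'(d_k+\varsigma v_k)+C\sqrt{\tau_k},
$$
and hence $d_k+v_k\le C(d_0+v_0+\sqrt{\tau_0})\omega^k$. The error bound follows from (2.1) and (2.2). Lemma 4.3 also gives
$$
\mathbb E\sum_{k\ge0}\sum_{t\le T_k}\|x_{k,t}-x(\lambda_k)\|^p+\sum_{k\ge0}d_k^p\le C(d_0+v_0+\sqrt{\tau_0})^p, \tag{4.3}
$$
with $C$ independent of the starting state, of $\tau_0$, and of $s_{\min}\ge s_*$. Every loop is finite almost surely, so (4.3) and (2.1) prove almost sure convergence.

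We now count the work, allowing $C$ to depend on the initial data. Since $v_k\le C\sqrt{\tau_k}$, Lemma 4.3 gives $\mathbb E(T_k+1)^2\le C$. Let $H_k$ be the largest value of $\hat\sigma^2$ in loop $k$. Bounding $H_k^2$ by the sum of $\hat\sigma^4$ over the loop gives $\mathbb EH_k^2\le C\,\mathbb E(T_k+1)\le C$.

Each step in loop $k$ satisfies $s^+\le\max\{s,1+\hat\sigma^2/(\theta^2\tau_k)\}$. Thus all sample sizes in loop $k$ are at most
$$
s_0+\theta^{-2}\sum_{j\le k}H_j/\tau_j ,
$$
whose $L^2$ norm is at most $C/\tau_k$. By the Cauchy–Schwarz inequality, loop $k$ uses at most $C/\tau_k$ samples in expectation. The first $k$ loops therefore use $\mathcal O(k)$ steps and $\mathcal O(1/\tau_k)$ samples in expectation, as claimed. ∎

The order $\epsilon^{-1}$ is optimal for strongly convex stochastic problems [21]. For convergence with high probability, only the covariance at the solution matters.

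**Corollary 4.6.** Replace (4.1) by $\theta<\theta_*(\Gamma(x^*))$, and keep the tolerances of Theorem 4.5. For every sufficiently small $\eta$ and every starting point, the probability that the iterates converge to $(x^*,\lambda^*)$ tends to one as $s_{\min}\to\infty$.

*Proof.* By continuity, (4.1) holds on a closed ball $D$ centered at $x^*$. The modified noise $\xi(\operatorname{proj}_Dx,\zeta)$ satisfies Assumption 2.2 and (4.1) everywhere. Theorem 4.5 applies to it, because its proof never uses that the noise is a gradient.

Start the modified run from the state at the beginning of loop $k_0$. By (4.3), (2.1) and Markov's inequality, it leaves $D$ with probability at most
$$
C\big(\|x_{k_0,0}-x^*\|+\|\lambda_{k_0}-\lambda^*\|+\bar\sigma/\sqrt{s_{\min}}+\sqrt{\tau_{k_0}}\big)^p. \tag{4.4}
$$
If it stays in $D$, it coincides with the true run, which therefore converges.

It remains to treat the first $k_0$ loops. Suppose that their gradient errors are at most $\gamma:=\sqrt{\tau_{k_0}}/(2+2L_\alpha/\mu)$. Within each loop we then have $\|e_t\|\le(1-\eta\mu)^t\|e_0\|+\gamma/\mu$, and loop $k$ ends with $\|e_{T+1}\|\le3\sqrt{\tau_k}/\mu$. By (2.1), these loops finish within a number of steps that is bounded independently of $s_{\min}$, and
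$$
\|x_{k_0,0}-x^*\|+\|\lambda_{k_0}-\lambda^*\|\le C\omega^{k_0}.
$$
Since $u\le\bar\sigma/\sqrt{s_{\min}}$, the errors in that many steps are at most $\gamma$ with probability tending to one. Let $s_{\min}\to\infty$ and then $k_0\to\infty$ in (4.4). ∎

### 4.3. Failure of Convergence: $\theta>\theta_*$

We now assume that
$$
n\ge3,\qquad\nu_l>0,\qquad\Gamma_*:=\Gamma(x^*)\succ0,\qquad\theta>\theta_*(\Gamma_*). \tag{4.5}
$$
Fix $q\in(0,1)$ with $M_q(\theta,\Gamma_*)>1$. We treat two cases together.

- In the *general case*, only Assumption 2.2 is imposed on the noise. We set $\beta=1$ and $r_0=s^{-1/(2n)}$.
- In the *Gaussian case*, $\xi(x,\cdot)\sim N(0,\Sigma)$ with $\Sigma$ independent of $x$. We set $\beta=n-2$ and $r_0=0$.

In both cases $1\le\beta\le n-2$, and $G=\Gamma_*^{-1/2}Z$ satisfies $\mathbb E_t\|G\|^{(\beta+1)^2}\le C$. Call a state *$\delta$-close* if
$$
\|x-x^*\|+\sqrt{s_{\min}}\,(u+\|h\|)\le\delta .
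$$
We take $\eta$ and $\delta$ small. In this subsection, $C$ is independent of $\eta$, $\delta$, $s_{\min}$, the tolerances and the state.

Write $|v|=\|\Gamma_*^{-1/2}v\|\ge\|v\|$, and define
$$
N=\big(|x-x^*|^2+\eta\|h\|^2\big)^{1/2},\qquad y=\frac{\eta u}{N},\qquad z=\frac{\eta\|h\|}{N}\le\sqrt\eta .
$$
Our Lyapunov function is
$$
W=N^{-\beta}\big(1-a\psi(y)\big),\qquad\psi(y)=\min\{y,1\}^q,
$$
with $a\in(0,\frac12]$ to be chosen. It blows up at the solution. When $y$ is large, the noise lowers $N^{-\beta}$ on average. When $y$ is small, the feedback raises $\psi(y)$ on average.

Discrete noise can land exactly on the singularity of $W$. We therefore call a step *regular* if the event $\mathcal R=\{|x^+-x^*|>\eta ur_0\}$ occurs.

In a $\delta$-close state we have $\Gamma(x)\succeq\Gamma_*/2$ and $s^{-1/2}\le Cu$. The Berry–Esseen theorem then gives $\mathbb P_t(\|G-v\|\le r)\le C(r^n+r_0^n)$ for all $v$ and $r$. In the Gaussian case this bound holds in every state, because $G$ has a bounded density. It follows that $\mathbb P_t(\mathcal R,\ |x^+-x^*|\le\eta ur)\le Cr^n$ for all $r>0$. Since $\beta+1<n$, we obtain
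$$
\mathbb P_t(\mathcal R^c)\le Cu,\qquad\mathbb E_t\big[|x^+-x^*|^{-\beta-1};\mathcal R\big]\le C(\eta u)^{-\beta-1}. \tag{4.6}
$$

For $N>0$, put $\Lambda=N^+/N$ and
$$
X_0=\Gamma_*^{-1/2}(x-x^*)/N,\qquad X=\Gamma_*^{-1/2}(x^+-x^*)/N .
$$
Then $\|X_0\|\le1$ and $\|X-(X_0-yG)\|\le Cz$. Whether or not the multiplier is updated,
$$
\|h^+-h\|\le L_\alpha\|x^+-x\|+\alpha\|A\|^2\|x^+-x^*\|\le2L_\alpha N(1+\|X\|).
$$
The inequality $\|h^+\|^2\ge\|h\|^2-2\|h\|\|h^+-h\|$ and the triangle inequality now give, respectively,
$$
\Lambda^2\ge\|X\|^2+\big[1-\|X_0\|^2-Cz(1+\|X\|)\big]_+,\qquad|\Lambda-1|\le C(\sqrt\eta+y\|G\|). \tag{4.7}
$$
Finally, define
$$
I=\mathbb E_t[\Lambda^{-\beta};\mathcal R]-1,\qquad J=\mathbb E_t[\Lambda^{-\beta}\psi(y^+);\mathcal R]-\psi(y)\ge-1,
$$
so that
$$
\mathbb E_t[W^+;\mathcal R]-W=N^{-\beta}(I-aJ). \tag{4.8}
$$

**Lemma 4.7.** The following hold in $\delta$-close states with $N>0$.

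1. $I\le C(y+z)$ and $1+I\le Cy^{-\beta}$. In the Gaussian case, closeness is not needed here.
2. For each $\bar y>0$ there is $\varepsilon(\bar y)>0$ such that $I\le-\varepsilon(\bar y)$ whenever $y\ge\bar y$ and $\eta,\delta\le\varepsilon(\bar y)$.
3. There is $y_0\in(0,1]$ such that $J\ge y_0(y+z)^q$ whenever $y,\eta,\delta\le y_0$.

*Proof.* **Part 1.** The second bound follows from $\Lambda\ge\|X\|$, (4.6) and Hölder's inequality.

For the first bound, consider the event $\{y\|G\|\le\frac18\}$. There (4.7) gives $\Lambda^2\ge1-2y\|G\|-Cz\ge\frac12$, so $\Lambda^{-\beta}\le1+C(y\|G\|+z)$. The complement has probability at most $Cy^{(\beta+1)^2}$. By Hölder's inequality and (4.6), its contribution to $\mathbb E_t[\Lambda^{-\beta};\mathcal R]$ is at most $Cy^{-\beta}y^{\beta+1}=Cy$.

**Part 2.** If the assertion fails, there is a sequence of states with $\eta,\delta\to0$, $y\ge\bar y$ and $\liminf I\ge0$. By part 1 the values of $y$ are bounded. We may assume that $y$ and $X_0$ converge, and we use the same letters for the limits. By Lemma 2.3, $G$ converges in law to a standard normal vector $G_\infty$.

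By (4.6), the variables $\Lambda^{-\beta}\mathbf 1_{\mathcal R}$ are uniformly integrable. Hence (4.7) yields
$$
\limsup\,(1+I)\le\mathbb E\,H(X_0-yG_\infty),\qquad H(v)=(\|v\|^2+d)^{-\beta/2},\quad d=1-\|X_0\|^2 .
$$
For $d>0$,
$$
\Delta H(v)=-\beta(\|v\|^2+d)^{-\beta/2-2}\big((n-2-\beta)\|v\|^2+nd\big)\le0 .
$$
Thus the mean of $H$ over each sphere centered at $X_0$ is at most $H(X_0)=1$. The same holds for $d=0$ by monotone convergence. These means tend to zero as the radius grows, so $\mathbb EH(X_0-yG_\infty)<1$. This is a contradiction.

**Part 3.** If the assertion fails, there is a sequence with $y,\eta,\delta\to0$ and $\limsup J/(y+z)^q\le0$. Put $\ell=u+\|h\|$. We may assume that $u/\ell\to\bar u$ and $h/\ell\to\bar h$, where $\bar u+\|\bar h\|=1$.

Then $g/\ell$ converges in law to $\bar h+\bar uZ_{\Gamma_*}$. By (4.6), (4.7), Lemma 2.3 and continuity of $\sigma$, each of
$$
\mathbf 1_{\mathcal R},\qquad\Lambda,\qquad\hat\sigma/\sigma(x),\qquad\sigma(x^+)/\sigma(x)
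$$
tends to one in probability. Let $U=u\,\phi\big(\theta\sigma(x)\|g\|/(\hat\sigma u)\big)$. On $\{\hat\sigma>0\}$, the upper bound in (3.1) gives
$$
u^+\ge\frac{\sigma(x^+)}{\sigma(x)}\,U\Big(1+\frac{s_{\min}U^2}{\sigma(x)^2}\Big)^{-1/2}.
$$
The last factor tends to one in probability, because $U/\ell$ is bounded in probability and $s_{\min}\ell^2\le\delta^2$. Moreover, $y^+=(y+z)u^+/(\ell\Lambda)$ and $y+z\to0$.

If $\bar u>0$, Fatou's lemma for convergence in law gives
$$
\liminf\frac{J}{(y+z)^q}\ge\bar u^q\,\mathbb E\,\phi\big(\theta\|Z_{\Gamma_*}+\bar h/\bar u\|\big)^q-\bar u^q\ge\bar u^q\big(M_q(\theta,\Gamma_*)-1\big)>0,
$$
where the second inequality follows from Anderson's inequality and the monotonicity of $\phi$. If $\bar u=0$, then $\|g\|/\ell\to1$ in probability, and $\phi(r)\ge\sqrt{\nu_l}\,r$ bounds the same lower limit below by $(\theta\sqrt{\nu_l})^q>0$. Both cases are contradictions. ∎

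The gain in part 3 has order $(y+z)^q$, while the loss in part 1 has order $y+z$. The gain dominates because $q<1$.

**Lemma 4.8.** There are $a\in(0,\frac12]$ and $c_0>0$ such that, for all sufficiently small $\eta$ and $\delta$, every $\delta$-close state with $N>0$ satisfies
$$
\mathbb E_t[W^+;\mathcal R]\le\frac{W}{1+c_0y}.
$$

*Proof.* Set $a=\frac12\min\{1,\varepsilon(y_0)\}$. With $C$ from Lemma 4.7(1), choose $y_1\in(0,y_0]$ such that $C(2y_1)^{1-q}\le ay_0/2$. Take $\eta\le y_1^2$ and $\eta,\delta\le\min\{y_0,\varepsilon(y_0),\varepsilon(y_1)\}$. There are three ranges.

- If $y\le y_1$, then $I\le\frac12ay_0(y+z)^q$, so $I-aJ\le-\frac12ay_0y^q$.
- If $y_1\le y\le y_0$, then $I\le0$, and the same bound holds.
- If $y\ge y_0$, then $I-aJ\le-\varepsilon(y_0)+a\le-\frac12\varepsilon(y_0)$.

By (4.8), $\mathbb E_t[W^+;\mathcal R]\le(1-c_1\min\{y,1\})W$ for some $c_1>0$. This proves the lemma on any bounded range of $y$. For large $y$, use instead $\mathbb E_t[W^+;\mathcal R]\le N^{-\beta}(1+I)\le2Cy^{-\beta}W$ and $\beta\ge1$. ∎

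From now on, $(x_t,\lambda_t)$ denotes the pair after $t$ steps, counted across all inner loops.

**Theorem 4.9.** Suppose that (4.5) holds. There is $\eta_1>0$ such that the following hold for every $\eta\le\eta_1$, every $s_{\min}$, all tolerances, and every starting point.

1. $\mathbb P(x_t\to x^*)=0$.
2. In the Gaussian case, there is $C_*$ such that, for all integers $T\ge1$ and all $\epsilon>0$,
$$
\mathbb P\Big(\min_{1\le t\le T}\operatorname{err}(x_t,\lambda_t)^2\le\epsilon\Big)\le C_*\,T\,\epsilon^{(n-2)/2}.
$$

*Proof.* **Part 1.** Here $\beta=1$. We first show that irregular steps are rare near the solution. Set $W=\infty$ when $N=0$, so that always $N\le1/W\le2N$. After reducing $c_0$ if necessary, every $\delta$-close state satisfies
$$
\mathbb E_t[W^+;\mathcal R]\le(1/W+c_0\eta u)^{-1}.
$$
This follows from Lemma 4.8 if $N>0$, and from (4.6) if $N=0$.

Let $\chi(r)=r/(1+r)$ and $V=\chi(1/W)=1/(1+W)\in[0,1]$. The Cauchy–Schwarz inequality and (4.6) give
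$$
\mathbb E_tV^+\ge\frac{\mathbb P_t(\mathcal R)^2}{\mathbb E_t[1+W^+;\mathcal R]}\ge(1-Cu)\,\chi(1/W+c_0\eta u)\ge V+\tfrac14c_0\eta u-C\delta u .
$$
The last inequality uses $1/W+c_0\eta u\le C\delta\le1$. Reduce $\delta$, depending on $\eta$, so that the right-hand side is at least $V+c_0\eta u/8$.

Fix $t_0$, and let $T_0\ge t_0$ be the first time at which the state is not $\delta$-close. Since $V$ is bounded, summation gives
$$
\mathbb E\sum_{t_0\le t<T_0}u_t\le\frac{8}{c_0\eta}.
$$
By (4.6), almost surely only finitely many steps in $[t_0,T_0)$ are irregular.

Now consider the event $\{x_t\to x^*\}$, on which $g_t\to0$. By Lemma 2.3 and the Paley–Zygmund inequality, $\mathbb P_t(\|g\|\ge(u+\|h\|)/2)$ is bounded below by a positive constant. The conditional Borel–Cantelli lemma therefore gives $u_t+\|h_t\|\to0$ almost surely on this event. Consequently $W_t\to\infty$. Moreover, from some time on, all states are $\delta$-close, all steps are regular, and $N_t>0$.

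Fix a time $t_1$ and condition on a history with $N_{t_1}>0$. For $t\ge t_1$, multiply $W_t$ by the indicator that steps $t_1,\dots,t-1$ are regular and start from $\delta$-close states. By Lemma 4.8 this product is a nonnegative supermartingale, so it is almost surely bounded. Taking a union over $t_1$ shows that $\{x_t\to x^*\}$ has probability zero.

**Part 2.** Here $\beta=n-2$, and every step is regular almost surely. Lemma 4.7(1) gives
$$
\mathbb E_tW^+\le C\max\{N,\eta u\}^{-\beta}
$$
in every state with $N>0$. Outside the $\delta$-close states, $\max\{N,\eta u\}$ is bounded below by a positive constant. Together with Lemma 4.8, this shows that
$$
\mathbb E_tW_{t+1}\le W_t+C'\qquad(t\ge1),
$$
where $C'$ may depend on $\eta$ and $s_{\min}$. Also, $\mathbb EW_1<\infty$ by (4.6).

Thus $W_t+C'(T-t)$ is a nonnegative supermartingale for $1\le t\le T$. The maximal inequality gives
$$
\mathbb P\Big(\max_{1\le t\le T}W_t\ge K\Big)\le\frac{\mathbb EW_1+C'T}{K}.
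$$
By (2.2), $\operatorname{err}^2\le\epsilon$ implies $N\le C\sqrt\epsilon$, and hence $W\ge C^{-1}\epsilon^{-(n-2)/2}$. Taking this value for $K$ completes the proof. ∎

**Remark 4.10.** The proof uses neither the rule that decides when to update the multiplier nor the safeguard in line 2. Theorem 4.9 therefore also holds for the unsafeguarded rule of [1] whenever that rule is well defined, and for every $\tilde\theta_e$.

Part 1 concerns the full sequence and does not exclude convergent subsequences. Part 2 shows how long one must wait for an accurate iterate. For comparison, uniform random search in a ball containing $x^*$ comes within $\sqrt\epsilon$ of $x^*$ after $\mathcal O(\epsilon^{-n/2})$ trials.

## 5. Final Remarks

For small steps, allowing the sample size to decrease creates a sharp transition in ASAL. Without decreases, every $\theta$ is admissible. With decreases, $\theta\le1$ is exactly the range that is safe for all dimensions and covariances, whatever the value of $\nu_l>0$. This supports the choice $\theta=0.99$ in [1].

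By contrast, $\nu_l=\frac12$ gives $\theta_*\le\sqrt\pi<2$ for every covariance. The value $\theta=2$ is used in [1] only on a problem with box constraints, which our theorems do not cover. We expect active bounds to raise the threshold, since projection removes noise from the reduced gradient but not from the sample variance.

We have not treated merely convex objectives or the critical value $\theta=\theta_*$. The negative result also leaves open dimensions $n\le2$, singular covariances, and whether the exponent $(n-2)/2$ can be increased.
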